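\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}

\begin{document}
\title{\textbf{On Short Proofs of Geometric Ergodicity for Additive and Multiplicative Transformation Based Markov Chain Monte Carlo}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{DB} stated a criterion for geometric drift of additive and multiplicative Transformation-based Markov Chain Monte Carlo (TMCMC), for super-exponential targets whose contours have no piece parallel to a diagonal. We replace their integral estimates by one elementary inequality. For the additive chain it gives, in a few lines and with no hypothesis on the contours, a sufficient condition and a necessary condition that differ by an arbitrarily small radial displacement. The stated equivalence follows under the uniform form of the contour hypothesis on which the original proof relies. Some such amendment is unavoidable: two explicit bivariate densities show that, under the literal hypothesis, both implications are false. For the multiplicative chain the same inequality gives geometric drift with no contour hypothesis, whether or not a ball or cube around the origin is removed from the target.
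\\[2mm]
{\bf Keywords}: {\it Drift Condition; Geometric Ergodicity; Mixture; Super-exponential Density; Transformation-based Markov Chain Monte Carlo.}
\end{abstract}

\section{Introduction}

A Metropolis--Hastings sampler that perturbs many coordinates independently must take small steps if its proposals are to be accepted. As an alternative, \citet{Dutta14} introduced TMCMC, in which one scalar random variable moves all the coordinates through simple transformations. The two basic choices, additive and multiplicative, are recalled in Sections \ref{sub:add} and \ref{sub:mult}.

Geometric ergodicity of the random walk Metropolis algorithm was studied by \citet{MT96}, \citet{RT96} and \citet{JH00}. The last of these papers shows that, for a super-exponential target, it is equivalent to
\begin{equation}\label{eq:acc}
\liminf_{\|x\|\to\infty}Q(x,A(x))>0,
\end{equation}
where $Q$ is the proposal kernel and $A(x)$ is the region of certain acceptance. \citet{DB}, henceforth DB, assert that \eqref{eq:acc} is also equivalent to geometric drift for additive TMCMC (their Theorem 2.1) and for multiplicative TMCMC (their Theorem 3.1). They assume that the contours of the target are ``nowhere piecewise parallel'' to $\{x:|x_1|=\cdots=|x_d|\}$. In the multiplicative case they also remove a neighborhood of the origin from the target. Their proofs, the only ones we know of, use the drift function $\pi^{-1/2}$. They split the resulting integrals according to acceptance, distance from the current contour, step size and Jacobian, and they require a thin belt around the contour to have small probability.

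We use $\pi^{-s}$ with $s$ small. All unfavorable proposals together then cost only $O(s)$, whereas a proposal that raises $\pi$ by a large factor gains at least $1/2$. It is therefore enough to find one favorable event, and no splitting is needed. Small powers of $\pi$, with a bound of this kind on the cost, were used for the random-scan Metropolis algorithm by \citet{FMRR03}, the closest precedent for our method. The weight $|x_i|^{-t}$ in Section \ref{sec:mult} comes from the one-dimensional work of \citet{Dutta12}. That radial moves produce drift is seen there too, and more generally in \citet{Ost24}.

We do not prove the additive theorem of DB as it is worded, because in that form it is false. In Section \ref{sec:add} we prove a version that needs no contour hypothesis. We deduce their equivalence under the belt estimate that their proof uses, and separately for a class that contains all Gaussian targets. We then give a counterexample to each direction of the literal statement. In Section \ref{sec:mult} we prove the multiplicative theorem and the result on mixtures without any contour hypothesis. There we make explicit two conventions that hold in DB's implementation and cannot simply be omitted: the multiplier takes both signs, and the removed neighborhood has a regular shape. Section \ref{sec:end} concludes, and the Appendix verifies the minorization conditions.

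\subsection{Additive TMCMC}\label{sub:add}

Let $\pi$ be the target density on $\R^d$ and $x$ the current state. Draw $b$ uniformly from $\{-1,1\}^d$ and, independently, $\epsilon$ from a density with support $\R_+$. The proposal and its Jacobian are
\[
Y=x+\epsilon b,\qquad J=1 .
\]
Here and in the multiplicative case, $Y$ is accepted with probability
\[
\alpha=\min\{1,rJ\},\qquad\text{where } r=\pi(Y)/\pi(x).
\]
The resulting kernel is denoted by $P^{(1)}$. Unless otherwise indicated, $\Pr$ and $\Ex$ refer to $(b,\epsilon)$ with $x$ fixed.

We read $Q(x,A(x))$ as $\Pr(\alpha=1)$. DB describe $A(x)$ as the set of $\epsilon$ for which some $b$ gives $\alpha=1$. The probability of that set lies between $\Pr(\alpha=1)$ and $3^d\Pr(\alpha=1)$ for either chain, so \eqref{eq:acc} is the same condition in both readings.

\subsection{Multiplicative TMCMC}\label{sub:mult}

Now $b$ is uniform on $\{-1,0,1\}^d$, the independent variable $\epsilon$ has a density on $[-1,1]$, and
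\[
Y=(x_1\epsilon^{b_1},\dots,x_d\epsilon^{b_d}),\qquad J=|\epsilon|^{b_1+\cdots+b_d}.
\]
The kernel is denoted by $P^{(2)}$. As in DB, we assume $|\epsilon|\ge\eta$ for some $\eta\in(0,1)$, so that $\eta^{d}\le J\le\eta^{-d}$. Each sign of $\epsilon$ is assumed to have positive probability. Unlike DB, we allow values near $\pm1$. A zero coordinate never changes, so on its own this chain is run in $G=(\R\setminus\{0\})^d$.

Both proposals are symmetric random walks on a group, namely $\R^d$ under addition or $G$ under coordinatewise multiplication. In each case $rJ$ is the ratio of target densities with respect to Haar measure. Hence both kernels are $\pi$-reversible.

\subsection{Geometric ergodicity}

A set $E$ is \emph{small} for a kernel $P$ if $P^m(x,\cdot)\ge\gamma\nu$ for all $x\in E$, with some $m\geq1$, $\gamma>0$ and probability measure $\nu$. The kernel has \emph{geometric drift} if
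\begin{equation}\label{eq:drift}
PV\le\lambda V+\zeta I_E
\end{equation}
for a small set $E$, constants $\lambda<1$ and $\zeta<\infty$, and a function $V\ge1$ that is finite somewhere. By rescaling, $\inf V>0$ will do in place of $V\geq 1$. For a $\pi$-irreducible aperiodic kernel with invariant law $\pi$, geometric drift is equivalent to geometric ergodicity from $\pi$-almost every point, and it gives $\|P^n(x,\cdot)-\pi\|_{TV}\le MV(x)\rho^n$ with $M<\infty$ and $\rho<1$ \citep[Theorem 15.0.1]{MT93}. The Appendix shows that our chains are $\pi$-irreducible and aperiodic, and identifies the small sets we need.

Every drift estimate below comes from the next inequality.

\begin{lemma}\label{lem:key}
Suppose $1/K\le J\le K$. Let $0<s\le1$ and $L=\max\{K,2^{1/s}\}$. Then
\begin{equation}\label{eq:point}
\alpha\,(r^{-s}-1)\le Ks-\tfrac12 I_{\{r\ge L\}},
\end{equation}
where the left side is read as $0$ if $r=0$. Consequently $V=\pi^{-s}$ satisfies
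\begin{equation}\label{eq:key}
\frac{PV(x)}{V(x)}\le 1+Ks-\tfrac12\Pr(r\ge L).
\end{equation}
\end{lemma}

\begin{proof}
Concavity gives $r^{1-s}\le s+(1-s)r$. So for $0<r\le1$ the left side of \eqref{eq:point} is at most $K(r^{1-s}-r)\le Ks$. For $r\ge1$ it is nonpositive, and for $r\ge L$ we have $\alpha=1$ and $r^{-s}\le\frac12$. Finally, $PV(x)/V(x)=1+\Ex[\alpha(r^{-s}-1)]$.
\end{proof}

\section{Geometric ergodicity of additive TMCMC}\label{sec:add}

Write $n(x)=x/\|x\|$ and $n(0)=0$. A density $\pi$ is \emph{super-exponential} if it is positive, continuously differentiable, and $n(x)'\nabla\log\pi(x)\to-\infty$ as $\|x\|\to\infty$. Integration along rays then shows that $\pi(x)=O(e^{-\|x\|})$ and that, for each $\delta>0$,
\begin{equation}\label{eq:se}
\sup_{\sigma\ge\delta}\frac{\pi(y+\sigma n(y))}{\pi(y)}\to0\qquad\text{as }\|y\|\to\infty .
\end{equation}

For real $\delta$, define
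\[
a(\delta)=\liminf_{\|x\|\to\infty}\ \Pr\bigl\{\pi(Y+\delta n(Y))\ge\pi(x)\bigr\}.
\]
Condition \eqref{eq:acc} is $a(0)>0$. A positive $\delta$ asks the proposal to land inside the contour through $x$ with a radial margin $\delta$, and a negative $\delta$ allows it to miss by $|\delta|$. The belt around that contour is
\[
C_{\pi(x)}(\delta)=\{z+\sigma n(z):\ \pi(z)=\pi(x),\ |\sigma|<\delta\}.
\]
DB use their contour hypothesis only to make the probability of this belt small, in their inequalities (20) and (21), and their argument needs one $\delta$ to serve for all large $x$. The hypothesis they actually use is thus
\begin{equation}\label{eq:belt}
\lim_{\delta\downarrow0}\ \limsup_{\|x\|\to\infty}\ Q\bigl(x,C_{\pi(x)}(\delta)\bigr)=0 .
\end{equation}

We first record two standard facts, as in \citet{JH00}.

\begin{lemma}\label{lem:std}
If $\pi$ is super-exponential and $P^{(1)}$ satisfies \eqref{eq:drift}, then $V$ is finite Lebesgue-almost everywhere and $E$ is bounded.
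\end{lemma}

\begin{proof}
By \eqref{eq:drift}, the set $\{V=\infty\}$ cannot be reached from a point where $V$ is finite, so it is null by irreducibility. Next take a ball $B$ with $\nu(B)>0$. In $m$ steps the chain travels at most $\sqrt d\,(\epsilon_1+\cdots+\epsilon_m)$. Its probability of being in $B$ after $m$ steps therefore tends to $0$ as $\|x\|\to\infty$, whereas this probability is at least $\gamma\nu(B)$ on $E$.
\end{proof}

\begin{theorem}\label{thm:add}
Let $\pi$ be super-exponential.
\begin{itemize}
\item[(i)] If $a(\delta)>0$ for some $\delta>0$, then $P^{(1)}$ has geometric drift.
\item[(ii)] If $P^{(1)}$ satisfies \eqref{eq:drift}, then $a(-\delta)\ge1-\lambda$ for every $\delta>0$.
\item[(iii)] Under \eqref{eq:belt}, $P^{(1)}$ has geometric drift if and only if \eqref{eq:acc} holds.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\delta>0$. As $\|x\|\to\infty$, also $\|Y\|\to\infty$ in probability. By \eqref{eq:se}, both $\pi(Y+\delta n(Y))/\pi(Y)$ and $\pi(Y)/\pi(Y-\delta n(Y))$ then tend to $0$ in probability. Hence
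\begin{equation}\label{eq:sandwich}
a(\delta)\le\liminf_{\|x\|\to\infty}\Pr(r\ge L)\le a(-\delta)\qquad\text{for every }L>0 .
\end{equation}

(i) Take $s=a(\delta)/4$ and $V=\pi^{-s}$. By \eqref{eq:key} with $K=1$ and \eqref{eq:sandwich},
\[
\limsup_{\|x\|\to\infty}\frac{P^{(1)}V(x)}{V(x)}\le1+s-2s<1 .
\]
Moreover $\inf V>0$, the function $P^{(1)}V\le2V$ is bounded on balls, and balls are small. This gives \eqref{eq:drift}.

(ii) We bound the holding probability, as in \citet{RT96}. Since $P^{(1)}V(x)\ge(1-\Ex\alpha)V(x)$, Lemma \ref{lem:std} gives $\Ex\alpha\ge1-\lambda$ for almost every $x$ outside a closed ball. As $\Ex\alpha$ is continuous in $x$, this holds for every such $x$. But $\Ex\alpha\le L+\Pr(r\ge L)$, so \eqref{eq:sandwich} yields $a(-\delta)\ge1-\lambda-L$. Let $L\downarrow0$.

(iii) If $\|Y\|>\delta$ and $\pi(Y+\delta n(Y))<\pi(x)\le\pi(Y-\delta n(Y))$, then $Y\in C_{\pi(x)}(2\delta)$ by the intermediate value theorem. So \eqref{eq:belt} implies $a(-\delta)-a(\delta)\to0$ as $\delta\downarrow0$. By \eqref{eq:sandwich} with $L=1$, both terms tend to $a(0)$. Now apply (i) and (ii).
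\end{proof}

Condition \eqref{eq:belt} does not follow from the absence of diagonal pieces in the contours. For the standard bivariate normal density at $x=(T,T)$, the two moves $b=\pm(1,-1)$ give $\|Y\|-\|x\|\to0$ as $T\to\infty$. Every belt therefore has probability at least $1/2$ in the limit. Part (i) of the theorem is unaffected by this, and covers such targets directly.

\begin{corollary}\label{cor:normal}
Let $\pi$ be super-exponential, and suppose that the unit normal $\omega=\nabla\pi/\|\nabla\pi\|$ is uniformly continuous outside some ball. Then \eqref{eq:acc} holds and $P^{(1)}$ has geometric drift. This applies to every nondegenerate Gaussian density and every spherically symmetric super-exponential density.
\end{corollary}

\begin{proof}
Choose $b$ to match the signs of $\omega(x)$, so that $b'\omega(x)\ge1$. By uniform continuity there is a $\delta>0$ such that $b'\omega(z)\ge\frac12$ whenever $\|x\|$ is large and $\|z-x\|\le4\delta\sqrt d$. For $2\delta\le\epsilon\le3\delta$, the vector $\epsilon b+\delta n(Y)$ has length at most $4\delta\sqrt d$, and its inner product with each such $\omega(z)$ is at least $\epsilon/2-\delta\ge0$. Thus $\pi$ is nondecreasing along the segment from $x$ to $Y+\delta n(Y)$. It follows that $a(0)\ge a(\delta)\ge2^{-d}\Pr(2\delta\le\epsilon\le3\delta)>0$.
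\end{proof}

\subsection{Counterexamples under the literal contour hypothesis}

Let $d=2$, $u=(x_1+x_2)/2$ and $v=(x_1-x_2)/2$. An additive proposal adds $\pm\epsilon$ to exactly one of $u,v$, and each of the four choices has probability $1/4$. The lines parallel to $\{|x_1|=|x_2|\}$, which we call diagonal lines, are those on which $u$ or $v$ is constant. For $\pi\propto e^{-f}$, the bound $x'\nabla f\ge u^2+v^2=\|x\|^2/2$ implies that $\pi$ is super-exponential.

\begin{proposition}[Condition \eqref{eq:acc} is not sufficient]\label{prop:one}
Let $\Lambda:\R\to[1,\infty)$ be smooth, even, nondecreasing on $[0,\infty)$, and equal to $T^4$ on $[T,2T]$ for $T=3,9,27,\dots$. Let
\[
\pi\propto\frac1{\exp(u^2)+\exp(\Lambda(u)v^2)} .
\]
Then $\pi$ is super-exponential, each diagonal line meets each contour at most twice, and \eqref{eq:acc} holds. However, $P^{(1)}$ does not have geometric drift.
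\end{proposition}

\begin{proof}
Put $p=u^2$, $q=\Lambda(u)v^2$ and $f=\log(e^p+e^q)$. Since $u\Lambda'(u)\ge0$,
\[
x'\nabla f\ge2\,\frac{pe^p+qe^q}{e^p+e^q}\ge p+q\ge u^2+v^2 .
\]
The function $f$ is strictly increasing in each of $|u|$ and $|v|$, which proves the claim about contours. It also shows that moving the coordinate of larger modulus towards $0$ is surely accepted if $\epsilon\le\max\{|u|,|v|\}$. Hence $a(0)\ge1/4$.

Let $(X_0,X_1)$ be one step of the stationary chain, and for $T=3,9,27,\dots$ let
\[
S=\{T\le u\le2T,\ \ 3/T\le v\le4/T\}.
\]
On $S$ we have $p\le4T^2$ and $9T^2\le q=T^4v^2\le16T^2$, so $\frac12e^{-q}\le e^{-f}\le e^{-q}$. Given $X_0\in S$, the density of $u$ is therefore at most $2/T$, and a move in $u$ leaves $S$ with probability at most $\Ex\min\{1,2\epsilon/T\}$. A move in $v$ with $\epsilon\ge9/T$ lands where $q\ge25T^2$, so it has $r\le2e^{-9T^2}$. Consequently
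\[
\Pr(X_1\notin S\mid X_0\in S)\le\Ex\min\{1,2\epsilon/T\}+\Pr(\epsilon<9/T)+2e^{-9T^2}\to0\qquad(T\to\infty).
\]

Such a bottleneck is the usual obstruction to geometric convergence \citep{LS88}, and it contradicts \eqref{eq:drift} directly. Indeed, under \eqref{eq:drift}, Lemma \ref{lem:std} shows that $V$ is finite almost everywhere and that $S\cap E=\emptyset$ for large $T$. The pair $(X_0,X_1)$ is exchangeable and $z+1/z\ge2$ for $z>0$, so
\[
\Pr(X_0,X_1\in S)\le\Ex\Bigl[\frac{V(X_1)}{V(X_0)}\,I_{\{X_0,X_1\in S\}}\Bigr]\le\lambda\Pr(X_0\in S).
\]
This is impossible for large $T$.
\end{proof}

\begin{proposition}[Condition \eqref{eq:acc} is not necessary]\label{prop:two}
Let $\pi\propto e^{-f}$, where
\[
f=u^2+v^2+\phi(u^2-v^2),\qquad \phi(w)=\sqrt{1+w^2}-\frac2{1+w^2}.
\]
Then $\pi$ is super-exponential, each diagonal line meets each contour in finitely many points, and $P^{(1)}$ has geometric drift. However, \eqref{eq:acc} fails.
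\end{proposition}

\begin{proof}
Since $w\phi'(w)\ge0$, we have $x'\nabla f\ge2(u^2+v^2)$. On any line, $f$ is real analytic and tends to infinity in both directions, so it takes each value finitely often.

At $u=v=T$ we have $f=2T^2-1$. A proposal changes this value to $2T^2+w+\phi(w)$, where $w=(T\pm\epsilon)^2-T^2$. If $|w|\ge1$, then $\phi(w)>|w|-1$, and so $r<1$. For each fixed $\epsilon$, $|w|\to\infty$ as $T\to\infty$. Hence $a(0)=0$.

For the drift, put $h=\max\{|u|,|v|\}$ and note that $|f-2h^2|\le2$. Starting from a point with $h\ge4$, move $u$ and then $v$ in the direction of $0$, each by a step in $[1,2]$. Neither move increases $h$, so each is accepted with probability at least $e^{-4}$. Together they lower $h$ by at least $1$. Thus, with probability at least a constant $c>0$, two steps of the chain lower $f$ by at least $4h-6$.

Let $V=\pi^{-s}$, $P=P^{(1)}$, $X_0=x$ and $\xi_k=\max\{1,V(X_k)/V(X_{k-1})\}$. By \eqref{eq:point}, each $\xi_k$ has conditional mean at most $1+s$ given the past. Always $V(X_2)/V(x)\le\xi_1\xi_2$. On the event just described, and for large $\|x\|$, we have $V(X_2)/V(x)\le\frac12\le\xi_1\xi_2-\frac12$. So outside a ball
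\[
P^2V\le\lambda^2V,\qquad \lambda^2=(1+s)^2-c/2,
\]
where $0<\lambda<1$ if $s$ is small. Then $W=\lambda V+PV$ satisfies $PW\le\lambda W$ outside that ball, and $PW\le6V$ is bounded inside it.
\end{proof}

\section{Geometric ergodicity of multiplicative TMCMC}\label{sec:mult}

The multiplicative chain has a favorable event whatever the contours look like. If $b=(1,\dots,1)$ and $0<\epsilon<1$, then $Y=\epsilon x$, and \eqref{eq:se} gives $r\to\infty$ as $\|x\|\to\infty$. By Fatou's lemma,
\begin{equation}\label{eq:radial}
\liminf_{\|x\|\to\infty}\Pr(r\ge L)\ge c_0:=3^{-d}\Pr(\epsilon>0)>0\qquad\text{for every }L .
\end{equation}
Throughout this section $K=\eta^{-d}$.

\subsection{Mixtures of additive and multiplicative TMCMC}

\begin{theorem}\label{thm:mix}
For every super-exponential $\pi$ and every $0<p<1$, the kernel $P^*=pP^{(1)}+(1-p)P^{(2)}$ on $\R^d$ has geometric drift.
\end{theorem}

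\begin{proof}
Let $V=\pi^{-s}$ and apply \eqref{eq:key} to each component. Then $P^*V\le(1+K)V$ everywhere, and \eqref{eq:radial} gives
\[
\limsup_{\|x\|\to\infty}\frac{P^*V(x)}{V(x)}\le1+Ks-\tfrac12(1-p)c_0,
\]
which is less than $1$ for small $s$. Balls are small because $P^*\ge pP^{(1)}$.
\end{proof}

\subsection{Geometric ergodicity of $P^{(2)}$}

On its own, $P^{(2)}$ also needs a drift away from the coordinate hyperplanes. DB note this difficulty and respond by removing a neighborhood $N$ of the origin. For $d\ge2$, however, the hyperplanes extend beyond $N$, so we treat them directly. Call a compact set $N$ \emph{solid} if $x\in N$ and $|y_j|\le|x_j|$ for all $j$ imply $y\in N$. Examples are the empty set, a closed ball centered at the origin, and the cube used by DB.

\begin{theorem}\label{thm:mult}
Let $\pi_0$ be super-exponential, let $N$ be solid, and let $\pi\propto\pi_0I_{N^c}$. Then $P^{(2)}$ on $G\setminus N$ satisfies \eqref{eq:acc} and has geometric drift. In particular, the two properties are equivalent.
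\end{theorem}

\begin{proof}
Since $N$ is bounded, \eqref{eq:radial} still holds. With $L=K$ it gives \eqref{eq:acc}.

Fix a coordinate $i$, and let $0<t\le1$ satisfy $\eta^{-t}\le2$. Put
\[
V_i(x)=\pi(x)^{-t^2}|x_i|^{-t},\qquad \ell=\log(1/|\epsilon|),\qquad w=e^{tb_i\ell}\in[\tfrac12,2].
\]
An accepted move multiplies $V_i$ by $r^{-t^2}w$. Use \eqref{eq:point} with $s=t^2$, together with $w-1\le tb_i\ell+t^2\ell^2$, to obtain
\begin{align}
\frac{P^{(2)}V_i(x)}{V_i(x)}&=1+\Ex\bigl[w\alpha(r^{-t^2}-1)\bigr]+\Ex\bigl[\alpha(w-1)\bigr]\notag\\
&\le1-\tfrac14\Pr(r\ge L)+t\,\Ex[\alpha b_i\ell]+Ct^2,\label{eq:main}
\end{align}
where $C=2K+(\log\eta)^2$. By \eqref{eq:radial}, the upper limit of \eqref{eq:main} as $\|x\|\to\infty$ is at most
\[
\lambda_1=1-c_0/4+t\log(1/\eta)+Ct^2.
\]

Now fix $R$ and let $x_i\to0$ with $\|x\|\le R$. Given $\epsilon$ and $(b_j)_{j\ne i}$, let $Y^\pm$ and $\alpha^\pm$ be the proposals and acceptance probabilities for $b_i=\pm1$. Then
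\[
\Ex[\alpha b_i\ell]=\tfrac13\,\Ex[(\alpha^+-\alpha^-)\ell].
\]
We have $Y^+-Y^-\to0$, and $\log\pi_0$ is uniformly continuous on the ball of radius $R/\eta$. Also $Y^+$ has the smaller Jacobian, and $Y^-\in N$ implies $Y^+\in N$. Hence $\alpha^+\le\alpha^-+o(1)$, uniformly. If $b_j=0$ for all $j\ne i$, then moreover $Y^\pm-x\to0$ and $Y^-\notin N$, so that $\alpha^+\le|\epsilon|+o(1)$ and $\alpha^-=1-o(1)$. The upper limit of \eqref{eq:main} is therefore at most
\[
\lambda_2=1-\kappa t+Ct^2,\qquad \kappa=3^{-d}\,\Ex[(1-|\epsilon|)\ell]>0,
\]
whatever the value of $R$.

Choose $t$ so small that $\lambda_1,\lambda_2<1$, and choose $\lambda\in(\max\{\lambda_1,\lambda_2\},1)$. Taking first $R$ large and then $\tau>0$ small, we get $P^{(2)}V_i\le\lambda V_i$ outside $\{\|x\|\le R,\ |x_i|\ge\tau\}$. On that set $V_i$ is bounded, and so is $P^{(2)}V_i$ by \eqref{eq:main}. Thus $V=\sum_iV_i$ satisfies $P^{(2)}V\le\lambda V+\zeta$ for some finite $\zeta$.

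Finally, $V(x)$ is at least a positive constant times $e^{t^2\|x\|}\max_i|x_i|^{-t}$. So $\inf V>0$, and $E=\{V\le2\zeta/(1-\lambda)\}$ lies in a compact subset of $G$, which makes it small by Lemma \ref{lem:small}. Hence $P^{(2)}V\le\frac12(1+\lambda)V+\zeta I_E$ is the required drift.
\end{proof}

We indicate why our two conventions are needed. Condition \eqref{eq:acc} holds in all of the following cases, because of the move $b=0$. If $\epsilon>0$ always, different orthants do not communicate. If $\epsilon<0$ always, take $d=1$ and a target with right tail $e^{-x^2}$ and left tail $e^{-x^4}$. The holding probability then tends to $1$ as $x\to+\infty$, and a holding probability with essential supremum $1$ excludes geometric ergodicity \citep[Theorem 5.1]{RT96}. Lastly, if $N$ is a ball of radius $\rho$ with an open cavity within distance $\eta\rho$ of the origin, a chain started in the cavity never leaves it.

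\section{Concluding remarks}\label{sec:end}

Lemma \ref{lem:key} reduces drift at infinity to a single question: does some proposal, with probability bounded below, raise the target by a large factor? For multiplicative TMCMC and for mixtures, the radial move always does. For additive TMCMC such a proposal exists as soon as \eqref{eq:acc} holds with an arbitrarily small radial margin.

Theorem \ref{thm:add} decides the additive case for every super-exponential target except those with $a(0+)=0<a(0-)$. Propositions \ref{prop:one} and \ref{prop:two} both lie in this boundary case. They show that either behavior can occur there and that \eqref{eq:acc} is not the criterion. We do not give an exact criterion for that case.

\appendix
\section*{Appendix}
\section{Minorization conditions}

Minorization is treated by \citet{Dutta14} for the additive chain and by DB for the multiplicative chain. For completeness we give a standard convolution argument that covers both and allows for the set $N$.

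\begin{lemma}\label{lem:small}
For the targets considered above, every compact subset of $\R^d$ is small for $P^{(1)}$, and $F\setminus N$ is small for $P^{(2)}$ for every compact $F\subset G$.
\end{lemma}

\begin{proof}
Write either group multiplicatively, and let $\mu$ be the law of a proposed increment. In the additive case restrict $\mu$ to $\epsilon\le1$. Then $\mu$ has compact support and is invariant under inversion.

We claim that, on any given compact set, some power $\mu^{*m}$ dominates a positive multiple of Haar measure. Taking $d$ steps along linearly independent diagonals, or changing the $d$ coordinates one at a time, shows that $\mu^{*d}$ has a nonzero absolutely continuous part. Let $\varphi$ be the minimum of its density and $1$, and let $\check\varphi(z)=\varphi(z^{-1})$. Then $\mu^{*2d}$ dominates the density $\psi=\varphi*\check\varphi$, which is continuous and is positive on an open neighborhood $U$ of the identity. The function $\psi^{*k}$ is continuous and positive on $U^k$, and these open sets increase to cover the identity component. This proves the claim for $\R^d$. For $G$, the measure $\mu^{*d}$ charges every orthant, so $d$ further steps suffice.

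Apply the claim to $F^{-1}F$, with $F$ compact. From every $x\in F$, the law of $m$ successive proposals dominates a fixed multiple of Haar measure on $F$, along paths confined to a compact set. If these paths avoid the zeros of $\pi$, the acceptance probabilities along them are bounded below, and $F$ is small. This settles the additive case and the case $N=\emptyset$.

For general $N$, let $F_1=\{\sigma n(x):x\in F,\ 1\le\sigma\le1/\eta\}$ and take $m$ as above for $F_1$. Choose $M$ so that $M\eta^m$ exceeds the norm of every point of $N\cup F$. The same $m$ serves for $MF_1$, and paths of length $m$ from $MF_1$ avoid $N$, so $MF_1$ is small. Pick $\epsilon_0<1$ with $\Pr(0<\epsilon\le\epsilon_0)>0$. Starting in $F\setminus N$, repeated moves $x\mapsto x/\epsilon$ with $0<\epsilon\le\epsilon_0$ avoid the solid set $N$, have acceptance probabilities bounded below, and enter $MF_1$ within a fixed number $k$ of steps. Moves with $b=0$ pad the path to exactly $k$ steps. The $k$-step probability of $MF_1$ is thus bounded below on $F\setminus N$, which is therefore small.
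\end{proof}

\begin{lemma}
A $\pi$-reversible kernel $P$ whose state space is an increasing union of a sequence of small sets is $\pi$-irreducible and aperiodic. In particular this holds for $P^{(1)}$, $P^{(2)}$ and $P^*$.
\end{lemma}

\begin{proof}
Given $x$ and a set $B$ with $\pi(B)>0$, choose a small set $E\ni x$ with $\pi(B\cap E)>0$, say $P^m\ge\gamma\nu$ on $E$. Let $D=\{z:P^m(z,B)=0\}$. By reversibility,
\[
\gamma\,\pi(B\cap E)\,\nu(D)\le\int_BP^m(y,D)\,\pi(dy)=\int_DP^m(z,B)\,\pi(dz)=0 .
\]
So $\nu(D)=0$ and $P^{2m}(x,B)\ge\gamma\int P^m(z,B)\,\nu(dz)>0$. Any two points lie in a common small set, so they cannot belong to different cyclic classes.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Dey and Bhattacharya(2013)]{DB}
Dey, K.~K. and Bhattacharya, S. (2013).
On geometric ergodicity of additive and multiplicative transformation based Markov chain Monte Carlo in high dimensions.
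arXiv:1312.0915. Numbering refers to the latest arXiv version.

\bibitem[Dutta(2012)]{Dutta12}
Dutta, S. (2012).
Multiplicative random walk Metropolis--Hastings on the real line.
{\em Sankhya B}, {\bf 74}, 315--342.

\bibitem[Dutta and Bhattacharya(2014)]{Dutta14}
Dutta, S. and Bhattacharya, S. (2014).
Markov chain Monte Carlo based on deterministic transformations.
{\em Statistical Methodology}, {\bf 16}, 100--116. Supplement: arXiv:1306.6684.

\bibitem[Fort et~al.(2003)]{FMRR03}
Fort, G., Moulines, E., Roberts, G.~O. and Rosenthal, J.~S. (2003).
On the geometric ergodicity of hybrid samplers.
{\em Journal of Applied Probability}, {\bf 40}, 123--146.

\bibitem[Jarner and Hansen(2000)]{JH00}
Jarner, S.~F. and Hansen, E. (2000).
Geometric ergodicity of Metropolis algorithms.
{\em Stochastic Processes and their Applications}, {\bf 85}, 341--361.

\bibitem[Lawler and Sokal(1988)]{LS88}
Lawler, G.~F. and Sokal, A.~D. (1988).
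Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality.
{\em Transactions of the American Mathematical Society}, {\bf 309}, 557--580.

\bibitem[Mengersen and Tweedie(1996)]{MT96}
Mengersen, K.~L. and Tweedie, R.~L. (1996).
Rates of convergence of the Hastings and Metropolis algorithms.
{\em The Annals of Statistics}, {\bf 24}, 101--121.

\bibitem[Meyn and Tweedie(1993)]{MT93}
Meyn, S.~P. and Tweedie, R.~L. (1993).
{\em Markov Chains and Stochastic Stability}. Springer-Verlag, London.

\bibitem[Ostmeyer(2024)]{Ost24}
Ostmeyer, J. (2024).
Exponential speed up in Monte Carlo sampling through radial updates.
arXiv:2411.18218.

\bibitem[Roberts and Tweedie(1996)]{RT96}
Roberts, G.~O. and Tweedie, R.~L. (1996).
Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms.
{\em Biometrika}, {\bf 83}, 95--110.

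\end{thebibliography}
\end{document}
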